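# A SHORT PROOF OF THE CHANNEL ESTIMATION GUARANTEE FOR POLYNOMIAL PILOTS IN OFDM SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the guarantee of Applebaum, Bajwa, Calderbank, Haupt and Nowak for estimating a compressible OFDM channel from deterministic pilots with the Dantzig selector. The pilots are $M\le N$ values of a polynomial modulo the prime number $N$ of subcarriers. For decay exponents $\alpha\ge1/2$, we give a short, self-contained proof under the original lower bound on $M$, with the original threshold, rate and success probability. The error constant depends only on the confidence parameter. No restricted isometry, restricted eigenvalue or choice of sparsity level is needed. The restriction on $\alpha$ is necessary: for each $\alpha<1/2$, the guarantee is false for polynomials of large degree if its constants are independent of $N$. It holds in that range under a stronger condition on $M$, with an error constant that also depends on $\alpha$.

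***Index Terms***— Channel estimation, coherence, Dantzig selector, OFDM systems, Weyl sums

## 1. INTRODUCTION

A pilot pattern for an orthogonal frequency-division multiplexing (OFDM) system is judged by the number of tones it occupies and by the accuracy of the resulting channel estimate. When most channel taps are small, compressed sensing can improve both, but its usual guarantees call for random tones. Applebaum et al. [1], building on [2], gave a guarantee for tones selected by a polynomial.

Their proof has three stages. Weyl's inequality [3, 4] bounds the coherence of the measurement matrix. Geršgorin's theorem converts that bound into a restricted isometry property (RIP). A complex version of the Candès–Tao theorem [5] then converts the RIP into an error bound. The two substantial stages, the first and the last, are quoted.

The main contribution of this paper is to replace the last two stages by a few applications of the triangle inequality. We observe that the hypothesis of [1] forces *the coherence times the $\ell_1$ norm of the entire channel to lie below the noise level*, unless that norm is itself below the noise level. All interference between taps can therefore be counted as noise, and what remains is a denoising problem. The exponential sum estimate is also proved in full, so the argument quotes no auxiliary theorem.

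We prove [1, Th. 5.2] for $\alpha\ge1/2$ and $M\le N$, with an error constant proportional to $1+a$, where $a$ is the confidence parameter. The condition $M\le N$ is assumed in the lemma on which that theorem rests. The printed theorem allows every $\alpha>0$ and calls its error constant absolute. Section 6 shows that these qualifications are needed, and treats $\alpha<1/2$.

The closest earlier arguments analyze the Dantzig selector through coherence. Inequality (3) below is used by Lounici [6], who combines it with a restricted eigenvalue bound for sparse vectors. Comparing the estimate with a truncated signal goes back to Candès and Tao [5]. Cai, Wang and Xu [7] and Li and Chen [8] obtain oracle inequalities under coherence assumptions in this way, using an enlarged threshold. These coherence analyses fix a sparsity level and prove a lower bound for the matrix on sparse or nearly sparse vectors. That step is absent here, and the threshold is unchanged. We also avoid $\ell_1$ tail bounds of the form $O(Bk^{1/2-\alpha})$, whose constants diverge as $\alpha\downarrow1/2$.

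Finally, our coherence estimate is Weyl's classical differencing argument (see [9, Ch. 2]), specialized to a prime modulus and normalized so that the induction carries no constants. We claim no new idea there. Stronger estimates for these sums, using deeper tools, appear in [10].

## 2. SYSTEM MODEL

We use the model of [1]. The number $N$ of subcarriers is prime, and the channel is $h\in\mathbb C^L$ with $2\le L\le N$. Its entries, in decreasing order of magnitude, obey

$$|h_{(j)}|\le Bj^{-s},\qquad s=\alpha+\tfrac12, \tag{1}$$

for some $B,\alpha>0$.

A training vector $d_{tr}$ of energy $\mathcal E_{tr}$ is sent on a set $\mathcal P$ of tones. Put $\omega=e^{-2\pi i/N}$. After division by $\sqrt{\mathcal E_{tr}}$, the received training data are

$$y=\Psi h+w,\qquad \Psi_{p\ell}=\mathcal E_{tr}^{-1/2}d_{tr}(p)\,\omega^{p\ell}\quad(p\in\mathcal P,\ 0\le\ell<L).$$

The noise $w$ is circularly symmetric complex Gaussian with covariance $\nu^2I$, where $\nu=\mathsf{SNR}^{-1/2}$. The columns of $\Psi$ have unit norm. We write $t=B/\nu$, and all logarithms are natural.

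## 3. COMPRESSED SENSING BACKGROUND

For $\lambda>0$, a *Dantzig selector* is any

$$\widehat h\in\arg\min_{v\in\mathbb C^L}\|v\|_1\quad\text{subject to}\quad\|\Psi^*(y-\Psi v)\|_\infty\le\lambda. \tag{2}$$

Minimizers exist because every least-squares solution is feasible. With $G=\Psi^*\Psi$ and $\xi=\Psi^*w$, the constraint reads $\|G(h-v)+\xi\|_\infty\le\lambda$.

**Definition 3.1** (Coherence). *The coherence of $\Psi$ is $\mu=\max_{k\ne\ell}|G_{k\ell}|$.*

Since $G$ has unit diagonal, every vector $v$ satisfies

$$\|Gv-v\|_\infty\le\mu\|v\|_1. \tag{3}$$

This is the only property of $G$ used in the following lemma.

**Lemma 3.2** (Interference as Noise). *Let $h\in\mathbb C^L$ and $\tau>0$. If $\mu\|h\|_1\le\tau$ and $\|\xi\|_\infty\le\lambda-2\tau$, then every solution of (2) satisfies*

$$\|\widehat h-h\|_2^2\le36\lambda^2\sum_j\min\{1,|h_j|^2/\tau^2\}.$$

*Proof.* Let $T=\{j:|h_j|>\tau\}$, and let $g$ equal $h$ on $T$ and zero elsewhere. By (3), $\|G(h-g)\|_\infty\le2\tau$. Hence $g$ is feasible, and $\|\widehat h\|_1\le\|g\|_1\le\|h\|_1$.

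Put $\Delta=\widehat h-g$. Both vectors are feasible, so $\|G\Delta\|_\infty\le2\lambda$. By (3) again,

$$\|\Delta\|_\infty\le2\lambda+2\mu\|h\|_1\le3\lambda.$$

Moreover, $\|\Delta_{T^c}\|_1=\|\widehat h_{T^c}\|_1\le\|g\|_1-\|\widehat h_T\|_1\le\|\Delta_T\|_1$. Therefore

$$\|\Delta\|_1\le2|T|\,\|\Delta\|_\infty,\qquad \|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty\le18\lambda^2|T|. \tag{4}$$

The claim follows from $\|\widehat h-h\|_2^2\le2\|\Delta\|_2^2+2\|h_{T^c}\|_2^2$ and $\tau\le\lambda$. ∎

## 4. DETERMINISTIC PILOT SEQUENCE AND TRAINING DATA SELECTION

The design is that of [1].

**Procedure 1.**

1. Fix $R\ge2$ and an integer polynomial $Q(m)=a_1m+\dots+a_Rm^R$ with $N\nmid a_R$.
2. Fix $M\ge1$. For each residue $p$, let $C_p$ count the $m\in\{1,\dots,M\}$ with $Q(m)\equiv p\pmod N$.
3. Use the tones $\mathcal P=\{p:C_p>0\}$, with $d_{tr}(p)=\sqrt{C_p\mathcal E_{tr}/M}$.

There are at most $M$ pilots, and the weights give

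$$G_{k\ell}=\frac1M\sum_{m=1}^M\omega^{(\ell-k)Q(m)}. \tag{5}$$

## 5. MAIN RESULTS

Fix $0<\epsilon_2<\epsilon_1<1$, and write

$$\rho=(\epsilon_1-\epsilon_2)/2^{R-1},\qquad H=1+\log N.$$

The following lemma is proved in the appendix.

**Lemma 5.1.** *There is a constant $\Gamma=\Gamma(R,\epsilon_2)$ such that Procedure 1 gives $\mu H\le\Gamma M^{-\rho}$ whenever $N^{1/(R-\epsilon_1)}\le M\le N$.*

The constant in the hypothesis of [1, Th. 5.2] is written $c(N,\epsilon_2)$. Its proof there supplies the value $1/\gamma(R,\epsilon_2)$, where $\gamma$ is the explicit constant in Weyl's inequality. Section 8.2 checks that $12\Gamma\le\gamma$, so that value of $c$ is allowed below.

**Theorem 5.2.** *Let $h$ obey (1) with $\alpha\ge1/2$, and let $0<c\le1/(12\Gamma)$. Apply Procedure 1 with $M\le N$ and*

$$M>\max\left\{N^{1/(R-\epsilon_1)},\ \Big(\frac6c\,B^{\alpha+1/2}\,\mathsf{SNR}^{(2\alpha+1)/4}\Big)^{1/\rho}\right\}. \tag{6}$$

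*For $a\ge0$, set $\lambda=\sqrt{2(1+a)\log L/\mathsf{SNR}}$. With probability at least $1-2\big(\sqrt{\pi(1+a)\log L}\cdot L^a\big)^{-1}$, every solution of (2) satisfies*

$$\|\widehat h-h\|_2^2\le c_0'\,B^{\frac2{2\alpha+1}}\,\mathsf{SNR}^{-\frac{2\alpha}{2\alpha+1}}\log L, \tag{7}$$

*where $c_0'=2304(1+a)$.*

*Proof.* In our notation, $s\ge1$, condition (6) gives $M^{-\rho}t^s<c/6$, and the right side of (7) equals $1152\lambda^2t^{1/s}$. Also $\lambda\ge\nu$, because $L\ge2$.

*The noise.* Put $u=(1+a)\log L$. Each $\xi_j$ is complex Gaussian with variance $\nu^2$, so $\Pr(|\xi_j|>z)=e^{-z^2/\nu^2}$. Thus

$$\Pr\big(\|\xi\|_\infty>\tfrac78\lambda\big)\le Le^{-3u/2}=L^{-a}e^{-u/2}\le\frac{2L^{-a}}{\sqrt{\pi u}}.$$

Assume from now on that $\|\xi\|_\infty\le\frac78\lambda$.

*The interference.* Put $x=\|h\|_1/\nu$. Then $x\le tZ$, where $Z=\sum_{j\le L}j^{-s}\le1+\log L$.

If $x\le1$, feasibility of $h$ gives $\|\widehat h\|_1\le\|h\|_1$, and we are done:

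$$\|\widehat h-h\|_2^2\le4\nu^2x^2\le4\nu^2x^{1/s}\le4\nu^2t^{1/s}(1+\log L)\le8\lambda^2t^{1/s}.$$

Suppose $x>1$. We have $Z^{s-1}\le e$, since $Z\le1+1/(s-1)$ when $s>1$. Hence $Z^s\le eH$, and Lemma 5.1 gives

$$\mu x\le\mu x^s\le e\mu Ht^s\le e\Gamma M^{-\rho}t^s<e/72<1/16.$$

*The error.* Lemma 3.2 now applies with $\tau=\nu/16$. With $k=(16t)^{1/s}$, it yields

$$\|\widehat h-h\|_2^2\le36\lambda^2\int_0^\infty\min\{1,(k/z)^{2s}\}\,dz=36\lambda^2k\Big(1+\frac1{2\alpha}\Big). \tag{8}$$

This is at most $1152\lambda^2t^{1/s}$. ∎

Two variants require little extra work. Both keep $M\le N$ and the first condition in (6), and both have the same success probability.

First, for $\alpha\ge1/2$, the second condition in (6) may be replaced by $M^\rho>(6/c)t^{1/s}$, which is weaker when $t\ge1$. With $\tau$ and $k$ as above, this gives

$$\mu\sum_j\min\{1,|h_j|/\tau\}\le\mu kH<1/4.$$

In the proof of Lemma 3.2 we then have $\mu\|h-g\|_1\le\tau/4$ and $\mu|T|\le1/4$. So $g$ is still feasible. By (3) and the first part of (4), $\|\Delta\|_\infty\le2\lambda+\frac12\|\Delta\|_\infty$. The constant $36$ becomes $64$, and (7) holds with $c_0'=4096(1+a)$.

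Second, for $0<\alpha<1/2$, replace that condition by $M^\rho>(6/c)\,tL^{1/2-\alpha}$. Since $\|h\|_1\le BL^{1/2-\alpha}H$, we get $\mu\|h\|_1\le\nu/72$. Thus (8) applies, and (7) holds with $c_0'=18432(1+a)/\alpha$.

## 6. DISCUSSION

This section accounts for the differences between Theorem 5.2 and the statement printed in [1]. None of it is needed for the proof above. We begin with the range of $\alpha$, using a standard averaging argument from the theory of $n$-widths [11].

**Proposition 6.1.** *Fix $0<\alpha<1/2$, $a\ge0$, and $R$ with $1/(R-\epsilon_1)<1-2\alpha$. For any $c,c_0'>0$ independent of $N$, the guarantee (7) under (6) and $M\le N$ is false, whatever estimator is used.*

*Proof.* Let $N\to\infty$ through the primes. Take $M=\lfloor N^{1/(R-\epsilon_1)}\rfloor+1$ and $L=\lfloor N^\beta\rfloor$, with $\beta<1$ so close to $1$ that eventually $4M\le L^{1-2\alpha}$.

The orthogonal projection $\Pi$ onto $(\ker\Psi)^\perp$ has trace at most $M$. Some standard basis vector $h$ therefore satisfies $\|\Pi h\|_2^2\le M/L\le L^{-2\alpha}/4$. Put $h'=\Pi h$. For $j\le L$,

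$$|h'_{(j)}|\le\|h'\|_2\,j^{-1/2}\le j^{-\alpha-1/2}.$$

Both channels obey (1) with $B=1$. They produce identically distributed data, yet $\|h-h'\|_2\ge1/2$. For one of them, the estimator has error at least $1/4$ with probability at least $1/2$.

Choose the SNR so that $t^s=cM^\rho/7$. Then (6) holds and the SNR grows like a positive power of $N$. The bound (7) tends to zero while its claimed probability tends to one, a contradiction. ∎

If the notation $c(N,\epsilon_2)$ is read as allowing $c$ to shrink with $N$, the case $\alpha<1/2$ is true but uninformative. Take $c\le N^{-2}$. Then (6) and $M\le N$ force $t\le t^s<N^{-3/2}/6$, so $\|h\|_1\le LB\le\nu/8$. On the event $\|\xi\|_\infty\le\frac78\lambda$, zero is feasible and $\widehat h=0$. The squared error is at most $B^2(1+\log L)\le4\nu^2t^{1/s}\log L$, which is (7).

Next, an upper bound on $M$ is needed. Take $Q(m)=m^R$, $N\equiv1\pmod R$ and $L=2+(N-1)/R$. For all $M\ge N$, the pilot set is the same and has fewer than $L$ elements. Some fixed pair of channels $\pm h\ne0$ is then indistinguishable. As $M\to\infty$, condition (6) permits $\mathsf{SNR}\to\infty$, contradicting (7) once $a$ is large enough that the claimed probability exceeds $1/2$.

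Finally, $c_0'$ must depend on $a$. For a single tap of size $B$, letting $a\to\infty$ gives $\widehat h=0$ with probability tending to one. The squared error is then $B^2$. Without dependence on $a$, the bound (7) would be $o(B^2)$ when $t$ is a positive power of $N$, which (6) permits.

## 7. CONCLUSIONS

For $\alpha\ge1/2$ and $M\le N$, the guarantee of [1] follows from a coherence bound and an elementary denoising inequality, with an error constant depending only on $a$. For $\alpha<1/2$, it needs a stronger hypothesis when the degree is large and the constants are independent of $N$. We have given one such hypothesis, but have not determined the weakest.

## 8. APPENDIX

### 8.1. Proof of Lemma 5.1

Put $r=R-1$ and $q=2^r$. For $n\ge1$ and a residue $b$ modulo $N$, define

$$W_n(b)=\max_{I,f}\frac1{2M}\Big|\sum_{m\in I}\omega^{f(m)}\Big|.$$

Here $I$ ranges over subintervals of $\{1,\dots,M\}$, and $f$ ranges over integer polynomials of degree at most $n$ whose coefficient of $m^n$ is $b$ modulo $N$. Always $W_n\le1/2$. By (5), $\mu\le2\max_{b\not\equiv0}W_R(b)$.

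*Differencing.* Expanding the square and pairing each shift $k$ with $-k$ gives

$$\Big|\sum_{m\in I}\omega^{f(m)}\Big|^2\le2\sum_{k=0}^{M-1}\Big|\sum_{m\in I\cap(I-k)}\omega^{f(m+k)-f(m)}\Big|.$$

For $n\ge2$, this says that $W_n(b)^2\le M^{-1}\sum_{k=0}^{M-1}W_{n-1}(nbk)$. Iterating with Jensen's inequality,

$$W_R(b)^q\le M^{-r}\sum_{0\le k_1,\dots,k_r<M}W_1(R!\,b\,k_1\cdots k_r). \tag{9}$$

*Linear sums.* Summing a geometric series gives $W_1(z)\le N/(4M|z|)$ for $1\le|z|\le N/2$. Since $M\le N$,

$$\sum_{z\bmod N}W_1(z)\le\frac12+\frac{NH}{2M}\le\frac{NH}M. \tag{10}$$

*Counting.* Let $d_r(n)$ count the ordered factorizations of $n$ into $r$ positive integers, and put $D=\max_{n\le M^r}d_r(n)$. Suppose $N>R$ and $b\not\equiv0$, so that $R!\,b$ is invertible modulo $N$.

Tuples with a zero entry contribute at most $R/M$ to (9). Among the other tuples, at most $D(1+M^r/N)$ have their product in any one residue class. By (10) and $N\le M^{R-\epsilon_1}$,

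$$W_R(b)^q\le\frac RM+DH\Big(\frac N{M^R}+\frac1M\Big)\le2RDH\,M^{-\epsilon_1}. \tag{11}$$

If $N\le R$, then (11) holds trivially because $R/M\ge1$.

The divisor bound, proved in Section 8.2, gives $D\le AM^{\epsilon_2/2}$ with $A=A(R,\epsilon_2)$. Also,

$$H\le1+R\log M\le(4qR/\epsilon_2)\,M^{\epsilon_2/(4q)}.$$

Substituting these into (11) and using $H^{q+1}\le H^{2q}$ proves the lemma with

$$\Gamma=2(2RA)^{1/q}(4qR/\epsilon_2)^2.\qquad∎$$

### 8.2. The constants

We use the usual prime-by-prime proof of the divisor bound [12, Ch. 18]. Put $\delta=\epsilon_2/(2r)$. The function $d_r$ is multiplicative, and for a prime $p$,

$$d_r(p^k)=\binom{k+r-1}{k}\le\min\{r^k,(k+1)^r\}.$$

If $p\ge r^{1/\delta}$, this is at most $p^{k\delta}$. For the at most $r^{1/\delta}$ remaining primes, it is at most $(2r/\delta)^rp^{k\delta}$, because $k+1\le(2r/\delta)2^{k\delta/r}$. Hence

$$d_r(n)\le An^\delta,\qquad A=(2r/\delta)^{r^{1+1/\delta}},$$

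which gives $D\le AM^{\epsilon_2/2}$.

It remains only to compare $\Gamma$ with the constant used in [1]. Put $Y=R^2/\epsilon_2>4$. That constant is

$$\gamma=2\Big[\frac{64R}{\epsilon_2}\Big(\frac Y{\log2}\Big)^{e^Y}R!\Big]^{1/q}\ge2Y^{e^Y/q}.$$

We have $2r/\delta\le Y^2$ and

$$(1+1/\delta)\log r\le\frac{(2r+1)r}{2\epsilon_2}\le Y-2,$$

so $A\le Y^{e^Y/3}$. Moreover, $12\le Y^2$, $2R\le Y$ and $4qR/\epsilon_2\le Y^{1+R/2}$. Therefore

$$12\Gamma\le2Y^{R+5+e^Y/(3q)}\le2Y^{e^Y/q}\le\gamma.$$

The middle step uses $e^Y/q\ge2e^R\ge\frac32(R+5)$, valid for $R\ge2$.
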